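# On Survivable Set Connectivity in Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Survivable Set Connectivity (SSC) consists of an undirected graph with edge costs, pairs (S_i, T_i) of node sets, and an integer k. One seeks a cheapest subgraph with k edge-disjoint S_i–T_i paths for every i. Chalermsook, Grandoni and Laekhanukit [SODA'15] showed that SSC is as hard as Label Cover. They also obtained a poly-logarithmic cost guarantee by embedding the graph into a tree, at the price of losing connectivity.

We ask what happens when the graph is already close to a tree, k is unbounded, and no connectivity may be lost. We find three different regimes. Below, N is the size of the instance, ε > 0 is any constant, and the hardness results assume that NP has no quasi-polynomial time algorithm.

- On trees, SSC has a randomized O(log⁶ N)-approximation.
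- On cacti, outerplanar graphs, and p-outerplanar graphs for fixed p, the threshold lies strictly between poly-logarithmic and polynomial. There is a randomized 2^{O(√log N)}-approximation, and no 2^{log^{1/2−ε} N}-approximation. Unconditionally, the integrality gap of the cut LP on these classes is 2^{Θ(√log N)}.
- On series-parallel graphs, there is no 2^{log^{1−ε} N}-approximation. Thus the almost polynomial hardness known for general graphs already occurs at treewidth two.

## 1 Introduction

The input of the *Survivable Set Connectivity* problem (SSC) is an undirected graph G = (V, E) with costs c : E → ℝ₊, a list of h pairs (S_i, T_i) of disjoint node sets, and a requirement k. A subgraph is feasible if it contains k edge-disjoint paths from S_i to T_i for each i, and we want a feasible subgraph of minimum cost. When every S_i is the same single node, we have the *Survivable Group Steiner Tree* problem (SGST). We write N = |V| + |E| + h.

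Chalermsook, Grandoni and Laekhanukit [7] introduced SSC and proved that even SGST is hard to approximate within 2^{log^{1−ε} N}. They complemented this with an algorithm that rounds an LP solution on a random tree. It pays a poly-logarithmic factor in cost, but provides only Ω(k/log |V|) paths per pair. Chen, Laekhanukit, Liao and Zhang [10] later recovered the full connectivity, with ratio O(k² log k · log⁶ |V| · (k log |V| + log h)). This is polynomial in N when k is.

The loss of connectivity in [7] comes from the passage to a tree, while the hard instances of [7] contain the constraint graph of a Label Cover instance as a minor. This suggests a question: *how far from a tree can the graph be before exact connectivity becomes hard?* To the best of our knowledge, for unbounded k no super-poly-logarithmic hardness was known at any bounded treewidth, and no sub-polynomial ratio was known even on cacti.

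### 1.1 Our Contributions and Techniques

A *cactus* is a connected graph whose blocks are edges and cycles. A graph is *p-outerplanar* if it has a plane drawing that is emptied by p rounds of deleting the nodes on the outer face. It is *series-parallel* if it has treewidth at most two. Thus

trees ⊂ cacti ⊂ outerplanar graphs ⊂ series-parallel graphs.

We show that the approximability jumps at the first and at the last of these inclusions.

#### 1.1.1 Inapproximability Results

Edge-disjoint cycles are enough to rule out poly-logarithmic ratios.

**Theorem 1.1.** *For any constant ε > 0, SSC on cacti has no polynomial-time 2^{log^{1/2−ε} N}-approximation, unless NP has a quasi-polynomial time algorithm.*

The proof (Section 3) is recursive, as is the hardness proof of Halperin and Krauthgamer [13] for Group Steiner Tree. Their gap grows additively with the depth, whereas ours essentially doubles at each level. The main ingredient is a gadget that tests a Label Cover instance at eight scales at once. A satisfying labeling profits from all eight. On an instance of low value, a solution profits from fewer than three, unless it overpays heavily for certain "toll" edges. Each toll is a single cycle, and the tolls of different levels only add up.

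In a series-parallel graph we can also recurse on the tolls, which gives a much larger gap (Section 4).

**Theorem 1.2.** *For any constant ε > 0, neither SSC on series-parallel graphs nor SGST on graphs of treewidth at most three has a polynomial-time 2^{log^{1−ε} N}-approximation, unless NP has a quasi-polynomial time algorithm.*

Both reductions are deterministic, so they also exclude randomized algorithms under the randomized version of the assumption. In both, k grows with N.

#### 1.1.2 Approximation Algorithms

The exponent 1/2 in Theorem 1.1 is the right one (Section 2).

**Theorem 1.3.** *For arbitrary k, SSC has Las Vegas polynomial-time algorithms with ratio*

*(a) O(log⁶ N) on trees, and*

*(b) 2^{O(√log N)} on p-outerplanar graphs, for each fixed p.*

*Both ratios hold with respect to the cut LP.*

We avoid a union bound over the |E|^k possible failure sets. Instead, we sample augmenting paths for all pairs at once. The sampler cannot know how much flow a given pair sends into a given region of the graph, so it guesses these amounts along a separator hierarchy. With O(√log N) levels and O(√log N) possible guesses, there are only 2^{O(√log N)} monotone sequences of guesses, and this count yields the ratio. The LP allows nothing better.

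**Theorem 1.4.** *The largest integrality gap of the cut LP over cactus instances of size at most N is 2^{Θ(√log N)}. The same holds for p-outerplanar instances, for each fixed p ≥ 1.*

### 1.2 Related Work

Chalermsook, Das, Even, Laekhanukit and Vaz [6] studied a variant of SGST in which all paths to a group must end at one node. On graphs of treewidth w they obtain ratio O(log |V| log h) in time |V|^{f(k,w)}. They ask which graph classes allow a poly-logarithmic ratio for that variant, and they note that a non-trivial approximation for SGST on trees is folklore. Theorem 1.3(a), which treats set pairs, is a by-product of our method and serves as a baseline. Lower bounds for SGST in terms of h are given in [16].

Our reductions pass through the bulk-robust model of Adjiashvili, Stiller and Zenklusen [2], in which the failure scenarios are listed explicitly. Adjiashvili [1] gave an algorithm for bulk-robust s–t connection on planar graphs, and a lower bound on series-parallel graphs, both in terms of the size of a scenario. Chekuri and Jain [9] extended the approach of [10] to this model.

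We borrow several ideas.

- The marking step in Lemma 2.2 and the degree-three nodes in Lemma 3.4 come from [7]. Padding itself is due to Kortsarz, Krauthgamer and Lee [15].
- Trading height against degree in a hierarchy goes back to Zelikovsky [19].
- Induction on outerplanar layers appears in [8], and [1] uses the fact that a minimal cut crosses a face at most twice.
- Substituting an instance for an edge was used for robust shortest paths in [14].

### 1.3 Preliminaries

Logarithms are in base 2. Parallel edges are allowed and loops are discarded. We assume that the instance is feasible, so k ≤ |E|.

#### 1.3.1 LP-Relaxation

The *cut LP* of [7] minimizes c(x) = Σ_e c(e)x_e over x ∈ [0,1]^E, subject to the capacities x supporting an S_i–T_i flow of value k for each i. It can be solved in polynomial time.

#### 1.3.2 Separator Hierarchies

Let G have n nodes and treewidth at most a constant w, and let Γ ≥ 2 be an integer. It is standard that every Y ⊆ V has a subset X_Y of size at most (w+1)Γ such that each component of G[Y ∖ X_Y] has at most |Y|/Γ nodes. Such a set can be found in polynomial time.

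A *Γ-hierarchy* is the tree of *pieces* whose root is V and in which the children of Y are these components. It has at most 1 + log_Γ n levels. The pieces on one level are disjoint, and the sets X_Y partition V.

A p-outerplanar graph has treewidth at most 3p − 1 [5], and a p-outerplanar drawing of it can be found in polynomial time [4].

#### 1.3.3 GKR Algorithm

**Lemma 1.1** (Garg, Konjevod and Ravi [12]). *Given an n-node tree with root r and capacities y, one can sample an edge set R with Pr[e ∈ R] ≤ y_e such that the following holds. For every node set to which y supports a unit flow from r, the set R connects r to it with probability Ω(1/log n).*

#### 1.3.4 Label Cover

An instance consists of a biregular bipartite multigraph (A ∪ B, F), a label set L, and maps π_{ab} : L → L for ab ∈ F. A labeling gives each node v one label ℓ_v, and it satisfies ab if π_{ab}(ℓ_a) = ℓ_b. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

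**Lemma 1.2** ([3, 18]; see [11] for regularity). *Given a 3-SAT formula of size n and δ ∈ (0, 1/2], one can construct in time n^{O(log(1/δ))} a Label Cover instance with |L| ≤ δ^{−O(1)}. Its value is 1 if the formula is satisfiable, and at most δ otherwise.*

## 2 Approximation for Trees and p-Outerplanar Graphs

### 2.1 Algorithm

An *arc* is an edge with a direction. For a set D of arcs, a *D-path* is a simple path, possibly a single node, all of whose steps are arcs of D.

Let y ≥ 0 be edge capacities. A triple (S, T, D) is a *request* for y if there is a random D-path from S to T that uses each edge e with probability at most y_e. An edge set *meets* the request if it contains a D-path from S to T.

A *Λ-sampler* is a polynomial-time algorithm that receives only G and y and returns a random edge set R such that

- Pr[e ∈ R] ≤ y_e for every edge e, and
- every request for y is met with probability at least 1/Λ.

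We also use two weaker notions. A *pair sampler* has to meet only the requests with |S| = |T| = 1. A *rooted sampler* also receives a node r, and has to meet only the requests with S = {r}. Reversing the arcs shows that it then meets those with T = {r} as well.

Suppose that a procedure has Pr[e ∈ R] ≤ αy_e with α ≥ 1, and meets each request with probability at least 1/β. Keeping its output with probability 1/α, and returning ∅ otherwise, gives an αβ-sampler. We call α the *overhead* of the procedure.

**Algorithm 1** (given a Λ-sampler with Λ ≤ poly(N)).

1. Compute an optimal solution x of the cut LP. Set H = ∅ and κ = 12 + ⌈log(2NΛ)⌉.
2. Repeat for τ = ⌈4Λκ ln(4kh)⌉ rounds:
   - Set y_e = 2 for e ∈ H, and y_e = x_e otherwise.
   - For each power of two d with 1 ≤ d ≤ k, draw d independent samples with capacities y/d.
   - Add all sampled edges to H.
3. Return H.

### 2.2 Analysis

**Lemma 2.1.** *With probability at least 1/2, the output is feasible and costs O(Λ log³ N) · c(x).*

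*Proof.* In one round, an edge e ∉ H is added with probability at most (1 + log k)x_e. So the expected cost is O(Λ log³ N) · c(x).

Fix a pair i and a round. Suppose that a maximum integral S_i–T_i flow g in H has value k − Δ, where the *deficiency* Δ is at least 1. Let f be an S_i–T_i flow of value k under x. View both flows as antisymmetric functions on arcs, and let D be the set of arcs on which f > g.

The flow f − g has value Δ and respects y. Its path decomposition shows that (S_i, T_i, D) is a request for y/Δ. Hence it is a request for y/d, where d is the power of two with d ≤ Δ < 2d. Moreover, g is integral and f ≤ 1, so g ≤ 0 on every arc of D.

Let X count the samples, among the d drawn for this d, that meet the request. Then E[X] ≥ d/Λ. Each edge lies in at most two of these samples in expectation. By Chernoff's bound, the probability that some edge lies in more than κ of them is at most N2^{−κ} ≤ 1/(2Λ).

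If no edge does, we can add to g a flow of 1/κ along one D-path from each successful sample, without exceeding any unit capacity. The deficiency then drops by at least X/κ. Since X ≤ d, the expected drop is at least

(d/Λ − d/(2Λ))/κ ≥ Δ/(4Λκ).

After τ rounds, the deficiencies of all pairs therefore sum to at most 1/4 in expectation. Applying Markov's inequality to this sum and to the cost proves the lemma. ∎

Feasibility and cost can be checked, so repeating Algorithm 1 gives a Las Vegas algorithm. It remains to build samplers.

#### 2.2.1 From Rooted Samplers to Samplers

In this step and the next, we fix a class of graphs of bounded treewidth that is closed under subgraphs, and consider its members with at most n nodes.

**Lemma 2.2.** *A rooted Λ-sampler yields an O(Λ log² n)-sampler.*

*Proof.* Take a 2-hierarchy. For each piece Y, each r ∈ X_Y and each q = 0, …, ⌈log 2n⌉, independently *q-mark* r with probability 2^{−q}. When this happens, draw ⌈2Λ⌉ rooted samples in G[Y] with root r and capacities 2^q y. Return the union of all samples. The overhead is O(Λ log² n).

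Consider a request (S, T, D) and its random path P. If Y is the smallest piece containing P, then P visits X_Y. Assign P to its first node in X_Y, and let φ_r be the probability that P is assigned to r.

The nodes with φ_r ≥ 1/(2n) carry probability at least 1/2. For these nodes put q_r = ⌈log(1/φ_r)⌉. Each is q_r-marked with probability at least φ_r/2, so at least one is with probability at least 1 − e^{−1/4}.

Fix such a node r ∈ X_Y. Conditioning P on being assigned to r shows that (S ∩ Y, {r}, D) and ({r}, T ∩ Y, D) are requests in G[Y] for 2^{q_r} y. Both are met with probability at least 1 − 2e^{−2}. The concatenation of the two paths contains a D-path from S to T. ∎

*Proof of Theorem 1.3(a).* Given a rooted request on a forest, apply Lemma 1.1 to the component of r and to the set of possible endpoints of the random path. The unique path from r to such an endpoint is a D-path. So Lemma 1.1 provides a rooted O(log n)-sampler, and Lemmas 2.2 and 2.1 give the result. ∎

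#### 2.2.2 From Pair Samplers to Rooted Samplers

This is the only step that loses more than a poly-logarithmic factor.

**Lemma 2.3.** *A pair Λ-sampler yields a rooted (Λ · 2^{O(√log n)})-sampler.*

*Proof.* Let w bound the treewidth, and set

Γ = 2^{⌈√log n⌉},  ℓ = 1 + ⌈log_Γ 4n⌉,  K = 4ℓ(1 + ℓ(w+1)Γ)².

Then ℓ = O(√log n) and K = 2^{O(√log n)}. Take a Γ-hierarchy, which has at most ℓ levels. For a piece Y, let G_Y consist of the edges with at least one end in Y.

*The procedure.* For each piece Y, draw an independent ξ_Y ∈ {0, …, ℓ} with Pr[ξ_Y ≥ j] = Γ^{−j} for 0 ≤ j ≤ ℓ. Put

σ(Y) = min{ℓ, Σ_{Y′ ⊇ Y} ξ_{Y′}}.

In each G_Y, draw ⌈Λ ln 2ℓ⌉ pair samples with capacities KΓ^{σ(Y)+1} y. Return the union of all samples.

*Overhead.* There are at most 2^{ℓ+j} ways to split j into non-negative integers indexed by the pieces containing Y. A union bound gives Pr[σ(Y) ≥ j] ≤ 2^{ℓ+j} Γ^{−j}, and hence E[Γ^{σ(Y)}] ≤ 2 · 4^ℓ. Each edge belongs to at most 2ℓ graphs G_Y. So the overhead is Λ · 2^{O(√log n)}.

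*Cutting paths into segments.* Consider a request ({r}, T, D), with random path P ending at t. Let V = Y_0 ⊃ … ⊃ Y_m be the pieces containing t, and write Y_P = Y_m. Put v_{−1} = r, and let v_i be the last node of P in {r} ∪ X_{Y_0} ∪ … ∪ X_{Y_i}. Then v_m = t.

The nodes after v_{i−1}, if there are any, form a connected set that contains t and avoids X_{Y_0}, …, X_{Y_{i−1}}. They therefore lie in Y_i. So the segment of P from v_{i−1} to v_i uses only edges of G_{Y_i}. Call (Y_i, v_{i−1}, v_i) the *type* of this segment. Each piece has at most K/(4ℓ) possible types.

Let f(Y) = Pr[t ∈ Y], so that Σ_Y f(Y) ≤ ℓ. A type (Y, a, b) is *rare* if it occurs in P with probability less than f(Y)/K. The probability that P has a segment of rare type is at most Σ_Y f(Y)/(4ℓ) ≤ 1/4.

Call a path *good* if it has no such segment, and its last node is the endpoint of P with probability at least 1/(4n). The good paths carry probability at least 1/2.

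*Guessing the flow values.* For f(Y) > 0, let s(Y) = ⌊log_Γ(1/f(Y))⌋. This is 0 at the root, does not decrease down the hierarchy, and is at most ℓ on the pieces of a good path.

Call a piece Y with s(Y) ≤ ℓ *alive* if

ξ_{Y′} ≥ s(Y′) − s(parent(Y′)) for every non-root piece Y′ ⊇ Y.

This event has probability Γ^{−s(Y)}, and it implies σ(Y′) ≥ s(Y′) for all Y′ ⊇ Y. Two such pieces Y and Y′ with lowest common ancestor Y″ are both alive with probability Γ^{s(Y″)−s(Y)−s(Y′)}. Define

Z = Σ_{P good} Pr[P] · Γ^{s(Y_P)} · 1[Y_P is alive].

Then E[Z] ≥ 1/2. Grouping pairs of paths by the lowest common ancestor of their last pieces gives

E[Z²] ≤ Σ_Y f(Y)² Γ^{s(Y)} ≤ Σ_Y f(Y) ≤ ℓ.

Thus Pr[Z > 0] ≥ E[Z]²/E[Z²] ≥ 1/(4ℓ).

*Meeting the request.* Fix values ξ for which Z > 0, and fix a good path whose last piece is alive. Let (Y, a, b) be the type of one of its segments, with a ≠ b.

Condition the random path on having a segment of this type. That segment is a random D-path from a to b in G_Y. It uses each edge e with probability at most

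Ky_e/f(Y) ≤ KΓ^{s(Y)+1} y_e ≤ KΓ^{σ(Y)+1} y_e.

Hence the samples drawn in G_Y contain a D-path from a to b, except with probability at most 1/(2ℓ). There are at most ℓ segments, so all succeed with probability at least 1/2, and then the request is met. The overall success probability is at least 1/(8ℓ). ∎

#### 2.2.3 Removing the Outer Face

Let G be a plane graph with m edges, and let X be the set of nodes on its outer face. Form G′ by replacing each v ∈ X with one leaf for each edge at v. The graphs G and G′ have the same edges.

**Lemma 2.4.** *A Λ-sampler for G′ yields a pair O(Λ log 2m)-sampler for G.*

*Proof.* Let R be the union of ⌈Λ ln(12m²)⌉ samples in G′. We show that R meets any request ({a}, {b}, D) with probability at least 1/2. We may assume that a ≠ b. Restrict G and X to the component containing a and b.

Call U ⊆ V a *shore* if b ∈ U, a ∉ U, and both G[U] and G − U are connected. The edges leaving a shore form a minimal cut, and hence a cycle in the dual graph. So the boundary walk of the outer face, which has length at most 2m, crosses this cut at most twice. It follows that U ∩ X takes at most 4m² + 2 ≤ 6m² values as U ranges over the shores.

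For each such value, put S = (X ∖ U) ∪ {a} and T = (X ∩ U) ∪ {b}. Every a–b path has a subpath from S to T with no inner node in X, and this subpath is a path of G′. So (S, T, D) becomes a request in G′ when nodes of X are replaced by their leaves. With probability at least 1/2, the set R meets all these requests.

Assume that it does. Let C be the set of nodes reachable from a by D-paths in R, and suppose that b ∉ C. The component U of G − C that contains b is a shore, because C is connected and every other component of G − C has a neighbor in C. Hence R contains a D-path that starts outside U and ends in U. This path enters U from a node of C, contradicting the definition of C. ∎

*Proof of Theorem 1.3(b).* Discard isolated nodes throughout, so that every graph considered has at most 2m nodes.

If G is 1-outerplanar, then G′ is a matching. On a matching, choosing each edge independently with probability min{1, y_e} is a 2-sampler.

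If G is p-outerplanar with p ≥ 2, then G′ is (p−1)-outerplanar. Indeed, it arises from G − X by drawing pendant and isolated edges in the outer face.

Applying Lemmas 2.4, 2.3 and 2.2 in this order thus handles one more layer at the price of a factor 2^{O(√log m)}. Each layer makes polynomially many calls to the next. For fixed p we obtain a 2^{O(√log m)}-sampler, and Lemma 2.1 completes the proof. ∎

## 3 Approximation Hardness on Cacti

We first build a gadget with a gap of two. We then compose it with itself, and finally pad the result into an SSC instance.

### 3.1 The Gadget

Fix a depth d ≥ 1, and set

Γ = 2^d,  W_s = (4Γ)^s for s = 1, …, 8,  W = Σ_s W_s,  μ = 8/W,  δ = 1/(4Γ⁴W_8³).

Consider a Label Cover instance. Embed L in the smallest field 𝔽 of characteristic two with at least max{|L|, W_8} elements. For each *scale* s, fix Z_s ⊆ 𝔽 of size |𝔽|/W_s. Let 𝒫_s be the list, with repetitions, of the sets

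{σ ∈ L : ασ + β ∈ Z_s},  (α, β) ∈ 𝔽².

A uniformly random P ∈ 𝒫_s contains each label with probability 1/W_s, and these events are pairwise independent.

The gadget has three kinds of objects.

- The *slots* are the pairs (a, ℓ) ∈ A × L. A set U of slots has weight λ(U) = |U|/|A|.
- The *tolls* are an *entry toll* of price 1/2, and a toll (s, P, b) of price W_s/(16|𝔽|²|B|) for each scale s, each P ∈ 𝒫_s and each b ∈ B. We write ω(Θ) for the total price of a set Θ of tolls.
- The *tests* are the triples (s, P, ab) with P ∈ 𝒫_s and ab ∈ F, each listed W_s times. The tolls of this test are the entry toll and (s, P, b). Its slots are the pairs (a, ℓ) with π_{ab}(ℓ) ∈ P.

A pair (Θ, U) *passes* a test if Θ contains both of its tolls and U contains at least one of its slots. Let pass(Θ, U) be the fraction of tests passed.

**Lemma 3.1.** *If the Label Cover instance has value 1, then some pair (Θ\*, U\*) has ω(Θ\*) = λ(U\*) = 1 and pass(Θ\*, U\*) = μ. If the value is at most δ, then every pair satisfies*

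pass(Θ, U) ≤ μ · (ω(Θ)/Γ + λ(U)/2).

*Proof.* Given a labeling that satisfies all edges, take the slots (a, ℓ_a), the entry toll, and the tolls (s, P, b) with ℓ_b ∈ P. Each scale contributes 1/16 to the price. The tests passed are exactly those with ℓ_b ∈ P, and each scale contributes 1/W to their fraction. This proves the first claim.

For the second claim, assume that Θ contains the entry toll, since otherwise no test is passed. Write U_a = {ℓ : (a, ℓ) ∈ U}. For b ∈ B and a uniformly random edge ab at b, define

λ_b = E[|U_a|],  ρ_{b,σ} = Pr[σ ∈ π_{ab}(U_a)],  z(b, P) = Pr[P ∩ π_{ab}(U_a) ≠ ∅].

We have Σ_σ ρ_{b,σ} ≤ λ_b and z(b, P) ≤ Σ_{σ∈P} ρ_{b,σ}. By biregularity, E_b[λ_b] = λ(U) and

W · pass(Θ, U) = Σ_s W_s · E_{b, P∈𝒫_s}[ 1[(s, P, b) ∈ Θ] · z(b, P) ].

We charge the part of z(b, P) up to 1/(2Γ) to the toll. The remainder is measured by

e_s(b) = W_s · E_{P∈𝒫_s}[ max{0, z(b, P) − 1/(2Γ)} ].

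The choice of prices gives Σ_s W_s · Pr[(s, P, b) ∈ Θ] = 16(ω(Θ) − 1/2). Therefore

W · pass(Θ, U) ≤ (8ω(Θ) − 4)/Γ + E_b[ Σ_s e_s(b) ].  (1)

For z ∈ [0,1], the quantity max{0, z − 1/(2Γ)} is at most each of 1, z and Γz². Pairwise independence then gives

e_s(b) ≤ min{W_s, λ_b, Γλ_b²/W_s} + Γ Σ_σ ρ_{b,σ}².  (2)

Sum the minimum in (2) over s. The scales with W_s ≤ λ_b contribute at most 4λ_b/3. The next scale contributes at most λ_b. The j-th scale after that has W_s > (4Γ)^j λ_b, and contributes at most λ_b/4^j. So the sum is at most 8λ_b/3 ≤ 3λ_b.

Call b *light* if λ_b ≤ W_8, and put ρ_b = max_σ ρ_{b,σ}. For light b we obtain Σ_s e_s(b) ≤ 3λ_b + 8ΓW_8 ρ_b. For any other b we have Σ_s e_s(b) ≤ W ≤ 3λ_b directly.

It remains to bound ρ_b. Give each b a label attaining ρ_b, and give each a a uniformly random label of U_a (any label if U_a is empty). A fraction ρ_b of the edges ab at b are each satisfied with probability at least 1/|U_a|. By the Cauchy–Schwarz inequality, the expected fraction of satisfied edges at a light node b is at least ρ_b²/W_8. Since the value is at most δ,

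E_b[ 1[b is light] · ρ_b ] ≤ √(W_8 δ) = 1/(2Γ²W_8).

Thus E_b[Σ_s e_s(b)] ≤ 3λ(U) + 4/Γ. Substituting in (1) gives W · pass(Θ, U) ≤ 8ω(Θ)/Γ + 3λ(U), which implies the claim. ∎

### 3.2 Base Instance

A *network* is a graph with edge costs, a source, a set of sinks, and a list of edge sets called *scenarios*. An edge set H *serves* a scenario if it contains a source–sink path within that scenario. Let val(H) be the fraction of scenarios served.

We define networks I_0, …, I_d with scenario lists J_0, …, J_d. The network I_0 is one edge of cost 1 from the source to a sink, and its only scenario contains this edge. We obtain I_{i+1} as follows.

- Starting at a new source, form a chain of *links*, one for each pair (θ, j) of a toll θ and a scenario j ∈ J_i. A link consists of two parallel edges: a *free* edge of cost 0 and a *paid* edge of cost ω(θ)/(μ^i |J_i|).
- For each slot, take a copy of I_i with costs divided by |A|. Attach its source to the end of the chain by an edge of cost 0. The sinks of I_{i+1} are those of the copies.
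- Create a scenario (t, j) for each test t and each j ∈ J_i. It contains the whole chain, except for the free edges of the two links (θ, j) where θ is a toll of t. For each slot of t, it also contains the attaching edge and scenario j of that copy.

Every I_i is a cactus. If the gadget has at most Z slots, tolls and tests in total, then I_d has Z^{O(d)} edges and scenarios.

**Lemma 3.2.** *Let 0 ≤ i ≤ d. If the Label Cover value is 1, then I_i has an edge set H with c(H) = i + 1 and val(H) = μ^i. If the value is at most δ, then every edge set H of I_i satisfies val(H) ≤ (μ/2)^i c(H).*

*Proof.* Both claims hold for i = 0. Let H be an edge set of I_{i+1}. For j ∈ J_i, let Θ_j consist of the tolls θ for which H contains the paid edge of link (θ, j). Let U_j consist of the slots in whose copy H serves j.

If H serves (t, j), then (Θ_j, U_j) passes t. The converse holds if H contains all free edges of the chain and all attaching edges.

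For the first claim, take these zero-cost edges, and put the edge set given by induction in the copy of each slot of U\*. For each of the μ^i |J_i| scenarios j that it serves, add the paid edges of the links (θ, j) with θ ∈ Θ\*. The copies cost i + 1 and the chain costs 1. The fraction of scenarios served is μ^i · μ.

For the second claim, let c′ and c″ be the costs of H in the chain and in the copies. For uniformly random j, the choice of costs gives E_j[ω(Θ_j)] = μ^i c′. Induction, applied in each copy, gives E_j[λ(U_j)] ≤ (μ/2)^i c″. By Lemma 3.1 and Γ ≥ 2^{i+1},

val(H) ≤ μ · (μ^i c′/Γ + (μ/2)^i c″/2) ≤ (μ/2)^{i+1} (c′ + c″). ∎

### 3.3 Serving All Scenarios

Let 0 < ν ≤ 1 ≤ g. Call a network *ν-cheap* if some H has c(H) ≤ 1 and val(H) ≥ ν. Call it *(ν, g)-expensive* if every H has val(H) ≤ ν · c(H)/g. After its costs are divided by d + 1, the network I_d is cheap or expensive in the two cases of Lemma 3.2, with

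ν = μ^d and g = 2^d/(d+1).  (3)

**Lemma 3.3.** *From a network and the numbers ν and g, one can construct a new network in time polynomial in the input size, g and 1/ν. The minimum cost of serving all its scenarios is at most 4√g/ν if the given network is ν-cheap, and at least g/ν if it is (ν, g)-expensive. The construction preserves being a cactus and being series-parallel.*

*Proof.* Let J be the given list of scenarios. Put M = ⌈√g/ν⌉, and choose a prime Q with M|J| ≤ Q ≤ 2M|J|. Form a list indexed by ℤ_Q that consists of M repetitions of J followed by empty scenarios.

Take copies 0, …, M − 1 of the network and identify their sources. For each (α, β) ∈ ℤ_Q², add a *private edge* of cost g/(νQ²) from the source to a new sink. The scenario (α, β) consists of this edge and, in each copy i, the scenario with index α + iβ. For random (α, β), these M indices are uniform and pairwise independent.

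In the cheap case, use the cheap edge set in every copy, at cost at most M ≤ 2√g/ν. The number of copies that serve a random scenario has mean m ≥ Mν/2 ≥ √g/2 and variance at most m. By Chebyshev's inequality, it is zero with probability at most 2/√g. The private edges of these scenarios cost at most 2√g/ν.

In the expensive case, an edge set of cost γ within one copy serves at most a fraction νγ/g of the scenarios. The same is true of a set of private edges. Hence serving all scenarios costs at least g/ν.

Finally, gluing graphs at one node and adding pendant edges preserves both graph classes. ∎

### 3.4 Padding Scheme

**Lemma 3.4.** *A network can be turned in polynomial time into an SSC instance whose optimum equals the minimum cost of serving all scenarios. The new graph arises by subdividing edges and attaching trees, and all pairs have the same first set S.*

*Proof.* Let the network have edge set E, source r, sink set T and scenarios E_j. Replace each edge e = uv by a path u, p_e¹, q_e, p_e², v. For i = 1, 2, add a node y_e^i adjacent to p_e^i and to two new leaves o_e^i and z_e^i. The edge up_e¹ costs c(e), and all other new edges cost 0. Set k = 2|E| + 1 and

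S = {r} ∪ {o_e¹, o_e² : e ∈ E},

T_j = T ∪ {z_e¹, z_e² : e ∈ E_j} ∪ {q_e : e ∉ E_j}.

We may assume that a solution contains every edge that is not of the form up_e¹. Solutions then correspond to edge sets H ⊆ E of the same cost.

For the pair (S, T_j), every solution contains the following 2|E| edge-disjoint paths, where i = 1, 2:

- (o_e^i, y_e^i, z_e^i) for e ∈ E_j;
- (o_e^i, y_e^i, p_e^i, q_e) for e ∉ E_j.

So the requirement holds if and only if this flow has an augmenting path from S to T_j.

All edges out of the nodes o_e^i are saturated, so an augmenting path starts at r. All edges into T_j ∖ T are saturated, so it ends in T and avoids q_e for every e ∉ E_j. Being simple, it does not enter an attached tree. It is therefore the subdivision of an r–T path in H ∩ E_j.

Conversely, any such subdivided path is edge-disjoint from the 2|E| paths above. Hence the requirement holds exactly when H serves E_j. ∎

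*Proof of Theorem 1.1.* We may assume that ε < 1/2. Given a formula of size n, take d = ⌈log^{1/ε} n⌉, and apply Lemma 1.2 with the δ = 2^{−O(d)} of Section 3.1. The gadget has size n^{O(d)}.

Lemmas 3.2–3.4 and (3) give an SSC instance on a cactus with gap √g/4 = 2^{Ω(d)}. Its size N and its construction time are n^{O(d²)}, which is quasi-polynomial. Since log N = O(d^{2+ε}), we have log^{1/2−ε} N = o(d). So a 2^{log^{1/2−ε} N}-approximation would decide the formula. ∎

### 3.5 Integrality Gap

*Proof of Theorem 1.4.* The upper bound follows from Theorem 1.3(b). For the lower bound, let A, B and L have size Δ, let F = A × B, and let the maps π_{ab} be independent random permutations.

A fixed labeling satisfies Δ edges in expectation. By Chernoff's bound, it satisfies at least 6Δ log Δ edges with probability at most Δ^{−6Δ}. There are Δ^{2Δ} labelings, so some choice of permutations has value at most 6(log Δ)/Δ. This is at most δ for a suitable Δ = 2^{O(d)}.

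Apply our construction to this instance. With ν and g as in (3), the result has size N = 2^{O(d²)} and optimum at least g/ν.

We claim that I_i has capacities x ≤ 1 of cost i + 1 that support, within each scenario j, a source–sink flow of some value f_j ≤ 1, where the f_j average to μ^i. This is clear for I_0. For I_{i+1}, assign capacities as follows:

- x/|L| in every copy;
- 1 on the free edges of the chain and on the attaching edges;
- f_j on the paid edge of the link (entry toll, j);
- f_j |P|/|L| on the paid edge of the link ((s, P, b), j).

A test t = (s, P, ab) has exactly |P| slots, so scenario (t, j) carries a flow of value f_j |P|/|L|. The average of |P|/|L| over 𝒫_s is 1/W_s. Hence the average flow is μ^{i+1}, the chain costs 1, and the copies cost i + 1. This proves the claim.

In the network of Lemma 3.3, use these capacities in all M copies. The total flow of a random scenario has mean m ≥ √g/2 and variance at most m. For large d we have m ≥ 2, so the flow is below 1 with probability at most 4/m ≤ 8/√g. Give capacity 1 to the private edges of these scenarios. Every scenario now carries a unit flow, and the total cost is at most 10√g/ν.

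In the padded graph, give each edge up_e¹ the capacity of e, and give all other edges capacity 1. The unit flow and the 2|E| paths of Lemma 3.4 together show that this is feasible for the cut LP. The gap is at least √g/10 = 2^{Ω(d)} = 2^{Ω(√log N)}. ∎

## 4 Approximation Hardness on Series-Parallel Graphs

*Proof of Theorem 1.2.* Given a formula of size n, build the network I_d for d = 3, divide its costs by 4, and identify all its sinks. Call the result K_1.

By induction on the levels of the construction, K_1 is a two-terminal series-parallel graph: at each level, a chain of links is followed by a parallel composition. Identifying the sinks does not change which scenarios an edge set serves. The size of K_1 is polynomial in n. By (3), there is an absolute constant ν such that K_1 is ν-cheap if the formula is satisfiable, and (ν, 2)-expensive otherwise.

Obtain K_{i+1} from K_1 by replacing each edge e with a copy of K_i whose costs are multiplied by c(e). This is again a two-terminal series-parallel graph. For each scenario j′ of K_1 and each scenario j of K_i, create a scenario (j′, j). It consists of scenario j in the copies that replace the edges of j′.

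Let H be an edge set of K_{i+1}, and let H^e be its part in the copy for e. Let H_j be the set of edges e of K_1 for which H^e serves j. Then H serves (j′, j) if and only if H_j serves j′.

Suppose that the formula is satisfiable. Placing a cheap edge set of K_i on each edge of a cheap edge set of K_1 shows, by induction, that K_{i+1} is ν^{i+1}-cheap.

Suppose that it is not. Then, again by induction,

val(H) = E_j[val(H_j)] ≤ (ν/2) · E_j[c(H_j)] = (ν/2) · Σ_e c(e) val(H^e) ≤ (ν/2)^{i+1} c(H).

So K_{i+1} is (ν^{i+1}, 2^{i+1})-expensive.

Assume that ε < 1, take i = ⌈log^{1/ε} n⌉, and apply Lemmas 3.3 and 3.4 to K_i. In quasi-polynomial time we obtain a series-parallel SSC instance with N = n^{O(i)} and gap 2^{i/2}/4. Since log N = O(i^{1+ε}), we have log^{1−ε} N = o(i). This proves the claim for SSC.

For SGST, identify the common set S into a single root. This changes neither feasibility nor cost. Deleting the root leaves a series-parallel graph, so the treewidth is at most three. ∎

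## 5 Discussions and Open Problems

With exact connectivity and unbounded k, SSC exhibits three levels of approximability within treewidth two. In contrast, the bicriteria algorithm of [7] has a poly-logarithmic cost guarantee on every graph.

The ε in Theorem 1.1 comes from the size of the instances in Lemma 1.2. Suppose that, as the Projection Games Conjecture [17] predicts, biregular Label Cover is NP-hard with perfect completeness, polynomial size and alphabet, and δ = n^{−Ω(1)}. Then our reduction with d = Θ(log n) gives hardness 2^{Ω(√log N)}, under the same assumption on NP.

Theorem 1.2 applies to every minor-closed class that contains all series-parallel graphs. We do not know whether every other minor-closed class admits a 2^{O(√log N)}-approximation. Such classes have bounded treewidth, so by Lemmas 2.1–2.3 a pair sampler of this quality would suffice. It would also be interesting to identify the minor-closed classes that allow a poly-logarithmic ratio, and to determine the best ratio on trees.
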